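\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tF}{\widetilde{F}_k}
\newcommand{\toD}{\overset{D}{\rightarrow}}
\allowdisplaybreaks

\title{A sharp threshold for Gaussian fluctuations of the $\mathbf f$-vector of high-dimensional random Vietoris--Rips complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the number of $k$-simplices in the Vietoris--Rips complex, with respect to the uniform norm, of a Poisson point process in the $d$-dimensional unit cube. The radius tends to zero, while the intensity, $d$ and $k$ may all vary. For $k\to\infty$ with $k+1\ge d/2$ we find, to first order, the value of $k$ at which the standardized count stops being asymptotically Gaussian. We also determine exactly for which sequences $k$ a diverging expectation always implies a central limit theorem, and for which an expectation with a finite positive limit implies a Poisson limit with that mean. For fixed $k$ and radius $O(1/d)$ we obtain rates free of dimension-dependent factors, which confirms a conjecture of Grygierek.
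\end{abstract}

\section{Introduction}

The $\mathbf f$-vector lists the number of simplices of each dimension and is the most basic statistic of a random geometric complex. Its length typically grows with the sample, so limit theorems for a fixed component describe only its beginning. This paper asks how far along the $\mathbf f$-vector they remain true.

Let $\eta$ be a stationary Poisson point process of intensity $t$ in $[-\frac12,\frac12]^d$ and let $\delta\in(0,\frac14)$. The $k$-simplices of the Vietoris--Rips complex are the sets of $k+1$ points of $\eta$ with pairwise uniform distances at most $\delta$. For $k\ge1$ their number is
\[
F_k:=\frac1{(k+1)!}\sum_{(y_0,\dots,y_k)\in\eta^{k+1}_{\neq}}\1\Big\{\max_{i,j}\|y_i-y_j\|_\infty\le\delta\Big\}.
\]
Throughout we write
\[
n:=k+1,\quad \lambda:=t\delta^d,\quad \mu:=\E F_k,\quad \sigma^2:=\operatorname{Var}F_k,\quad \tF:=(F_k-\mu)/\sigma .
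\]

For fixed $d$ and $k$ the limit theory is classical, see \cite[Chapter 3]{Pen} and, for multivariate results, \cite{AR}. Grygierek \cite{Gry} treated fixed $k$ with $d\to\infty$ and $d\delta\to0$. He proved Gaussian and Poisson approximations whose error bounds contain factors exponential in $d$. They give limit theorems only if $\mu$ or $t$ grows fast enough, and he conjectured that this condition can be weakened or removed. Bonnet, Hirsch, Rosen and Willhalm \cite{BHRW} proved limit theorems without rates for general additive functionals on the torus, in the sparse regime $\lambda^{1/d}\to0$. These cover $F_k$ for fixed $k$. Simplices of growing dimension have been studied through the dimension of the complex, see \cite[Chapter 6]{Pen} and \cite{Nagy}. We know of no earlier central limit theorem for their number.

\subsection{Main results}

Limits are taken along an arbitrary sequence of parameters $(d,k,t,\delta)$ with
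\begin{equation}\label{eq:standing}
\delta\to0 .
\end{equation}
The dimension $d$ may be fixed or tend to infinity. We write $\cN$ for a standard Gaussian variable and $\cP(\theta)$ for a Poisson variable with mean $\theta$. The Kolmogorov, Wasserstein and total variation distances are denoted by $d_K$, $d_W$ and $d_{TV}$.

We start from the moment formulas of \cite{Gry}, with the dependence on $k$ made explicit.

\begin{lemma}\label{lem:moments}
We have $\mu=\frac{\lambda^n}{n!}(\frac n\delta-k)^d$ and $\sigma^2=\sum_{r=1}^nV_r$, where $V_n=\mu$ and
\[
\Big(\frac1\delta-2\Big)^dc_r^d\le\frac{r!\,(n-r)!^2}{\lambda^{2n-r}}\,V_r\le\frac{c_r^d}{\delta^d},\qquad c_r:=r+\frac{2(n+1)(n-r)}{r+1}.
\]
\end{lemma}

To define the threshold, let $H(x):=x\log x-x+1$. For $y\ge0$ let $u=u(y)\ge0$ solve $\lambda u(1+u)=y$, and put
\[
A(y):=2y\log(1+u)-\lambda u^2,\qquad I(y):=\lambda H\big((1+u)^2\big).
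\]
Both functions are increasing bijections of $[0,\infty)$. We define
\begin{equation}\label{eq:kappa}
\kappa:=\max\{\kappa_1,\kappa_2\},\quad\text{where}\quad I(\kappa_1)=L:=d\log\frac d\delta,\quad A(\kappa_2)=D:=d\log d .
\end{equation}

\begin{theorem}[Gaussian threshold]\label{thm:threshold}
Assume \eqref{eq:standing}, $n\to\infty$ and $n\ge d/2$. Let the intensities be arbitrary and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\le(1-\varepsilon)\kappa$, then $\tF\toD\cN$. Moreover, $d_K(\tF,\cN)\le\delta^{cd}$ eventually, where $c>0$ depends only on $\varepsilon$.
\item[(b)] If $n\ge(1+\varepsilon)\kappa$, then $\tF\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\omega>\lambda$ solves $\lambda H(\omega/\lambda)=L$, then $\kappa_1=\omega-\sqrt{\lambda\omega}$. If $d\delta\le1$, then $\kappa=\kappa_1$, because $I\le 2A$ by Lemma \ref{lem:AI}. If $\lambda/L\to\infty$, expanding $A$ and $I$ at $u=0$ gives
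\[
\kappa\sim\sqrt{\lambda\max\{L/2,D\}} .
\]
In this regime the central limit theorem fails already for some $n=o(\lambda)$, where $\mu\ge(\lambda/n)^n\delta^{-d}$ is very large.
\end{remark}

The next two theorems say when the expectation alone decides the limit law. The relevant quantity is
\[
\lambda_0:=n(\delta/n)^{d/n},
\]
which does not involve the intensity.

\begin{theorem}[Gaussian approximation]\label{thm:gauss}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] If $n\lambda_0\to0$, then $\tF\toD\cN$ if and only if $\mu\to\infty$.
\item[(b)] If $n\lambda_0\not\to0$, there are intensities for which $\mu\to\infty$ but $\tF$ does not converge in distribution to $\cN$.
\end{enumerate}
\end{theorem}

The condition $n\lambda_0\to0$ holds if $n$ is bounded, and also if $n\le d/2$. Hence, after passing to subsequences, Theorems \ref{thm:threshold} and \ref{thm:gauss} decide whether $\tF\toD\cN$ for all parameters satisfying \eqref{eq:standing}, except in the window $n\sim\kappa$.

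\begin{theorem}[Poisson approximation]\label{thm:poisson}
Assume \eqref{eq:standing} and $\mu\to\theta\in(0,\infty)$. Then
\[
F_k\toD\cP(\theta)\quad\Longleftrightarrow\quad t\delta^d\to0\quad\Longleftrightarrow\quad\lambda_0\to0 .
\]
\end{theorem}

In the setting of \cite{Gry} no growth condition is therefore needed, even for $k$ of order $d$.

\begin{corollary}\label{cor}
Let $d\to\infty$ and $d\delta\to0$. If $k\le d$, then $\tF\toD\cN$ if and only if $\mu\to\infty$. If $k\le2d$ and $\mu\to\theta\in(0,\infty)$, then $F_k\toD\cP(\theta)$. Neither range of $k$ can be enlarged by a constant factor greater than one.
\end{corollary}

For fixed $k$ we also remove the exponential factors from the bounds of \cite{Gry}. The factor $(1-2\delta)^{-d}$ below is bounded when $d\delta=O(1)$.

\begin{theorem}[Rates for fixed $k$]\label{thm:rates}
There is a constant $C_k$, depending only on $k$, such that for all $d\ge1$, $t>0$ and $\delta\in(0,\frac14)$,
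\[
d_W(\tF,\cN)\le\frac{C_k(1-2\delta)^{-d}}{\sqrt{\min\{t,\mu\}}},\qquad
d_{TV}(F_k,\cP(\mu))\le C_k(1-2\delta)^{-d}\Big(\frac\mu t\Big)^{1/k}.
\]
\end{theorem}

\begin{remark}
The threshold has the following informal explanation. The second moment of the number of simplices in a cube of side $\delta$ comes from the event that the cube holds about $\lambda(1+u(n))^2$ points, which has probability about $e^{-I(n)}$. The unit cube contains about $e^L$ nearly disjoint cubes of side $\delta$, which is $d^d$ times the number of disjoint ones. Crowded cubes dominate $\sigma^2$ when $n>\kappa_2$, and they are missing from a typical sample when $n>\kappa_1$. For independent summands this mechanism is known from the random energy model \cite{BKL} and from sums of random exponentials \cite{BBM}. We do not study other normalizations of $F_k$ above the threshold.
\end{remark}

Section \ref{sec:prelim} collects the approximation theorems that we use. Section \ref{sec:decomp} contains the main technical step, a bound for fractional moments of averages over overlapping cubes. The main results are proved in Section \ref{sec:proofs}. As in \cite{Pen,BHRW}, we combine Poisson approximation with normal approximation under local dependence.

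\section{Preliminaries}\label{sec:prelim}

The letter $C$ denotes absolute constants, which may change from line to line. We write $(z)_j:=z(z-1)\cdots(z-j+1)$ and
\[
\ell:=1/\delta,\quad N:=\ell^d,\quad \alpha:=n/\lambda,\quad\beta:=n^2/\lambda,\quad \nu:=\lambda^nn^d/n!.
\]

\subsection{Poisson processes and cliques}

After scaling, $\eta$ is the restriction to $W:=[0,\ell]^d$ of a Poisson process of intensity $\lambda$ on $\RR^d$. A \emph{clique} is a finite set of uniform diameter at most $1$, so $F_k$ counts the $n$-point cliques in $\eta$. A set is a clique if and only if it has range (maximum minus minimum) at most $1$ in each coordinate.

We use the Mecke formula \cite[Theorem 4.4]{LP}: for measurable $f\ge0$,
\[
\E\sum_{(y_1,\dots,y_j)\in\eta^j_{\neq}}f(y_1,\dots,y_j;\eta)=\lambda^j\int_{W^j}\E f\big(y_1,\dots,y_j;\eta\cup\{y_1,\dots,y_j\}\big)\,dy .
\]

\subsection{Normal and Poisson approximation}

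A family $(X_z)$ indexed by a finite subset of $\mathbb Z^d$ is \emph{$1$-dependent} if subfamilies whose index sets have uniform distance greater than $1$ are independent.

\begin{lemma}\label{lem:dep}
Let $(X_z)$ be centered and $1$-dependent, and let $X=\sum_zX_z$ have variance $1$. Then
\[
d_K(X,\cN)\le C^d\sum_z\E|X_z|^p\quad(2<p\le3),\qquad
\E|X|^p\le C^d\sum_z\E|X_z|^p\quad(1<p\le2).
\]
\end{lemma}

\begin{proof}
The first bound is \cite[Theorem 2.6]{CS}. For the second, split the indices into the $2^d$ classes modulo $2$. Within a class the variables are independent, so $\E|\sum X_z|^p\le2\sum\E|X_z|^p$ by \cite{vBE}.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $F$ and $R$ take values in $\mathbb N_0$, let $\mu=\E F$, and suppose that $\E[Ff(F)]=\mu\E f(F+1+R)$ for all bounded $f$. Then $d_{TV}(F,\cP(\mu))\le\min\{\E R,\,2\mu\PP(R>0)\}$.
\end{lemma}

\begin{proof}
By \cite[Lemma 1.1.1]{BHJ}, the solution $f$ of the Stein--Chen equation for an indicator satisfies $|f|\le1$ and $|f(j+1)-f(j)|\le1/\mu$. The difference of probabilities to be bounded equals $\mu\E[f(F+1)-f(F+1+R)]$.
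\end{proof}

Call four $n$-element sets $E_1,\dots,E_4$ with union $\{1,\dots,j\}$ a \emph{connected pattern} if their intersection graph is connected. Let $\mathcal J$ be the maximum, over all connected patterns, of
\begin{equation}\label{eq:J}
\lambda^j\int_{W^j}\prod_{i=1}^4\1\{(y_e)_{e\in E_i}\text{ is a clique}\}\,dy .
\end{equation}
Applied to $F_k$, the bound of Reitzner and Schulte \cite[Theorem 4.7]{RS} gives
\begin{equation}\label{eq:RS}
d_W(\tF,\cN)\le C_k\sqrt{\mathcal J}/\sigma^2 .
\end{equation}
Indeed, their quantities $M_{ij}$ are finite sums of integrals \eqref{eq:J} with coefficients depending only on $k$.

\section{Moment decomposition for averages over cubes}\label{sec:decomp}

Let $\xi$ be a Poisson process on $\RR^d$ of intensity $\lambda'\ge\lambda$. Put $Q_x:=x+[0,1]^d$ and
\[
Y_x:=\frac{(\xi(Q_x))_n}{\lambda'^{\,n}},\qquad \bar Y:=\int_{[0,1]^d}Y_x\,dx,\qquad M_p:=\E Y_0^p .
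\]
Then $\E Y_x=1$. The volume of $Q_x\cap Q_y$ is
\[
\rho(x,y):=\prod_{i=1}^d(1-|x_i-y_i|)_+\le e^{-\|x-y\|_1}.
\]

\begin{lemma}\label{lem:decomp}
Let $x_1,\dots,x_q\in\RR^d$. For $J\subseteq\{1,\dots,q\}$ with $|J|\ge2$, let $\rho_J$ be the volume of $\bigcap_{i\in J}Q_{x_i}$. Then
\[
\E\prod_{i=1}^qY_{x_i}\le\sum_{(j_J)}\prod_J\frac{(n\alpha^{|J|-1}\rho_J)^{j_J}}{j_J!},
\]
where the sum is over families of non-negative integers with $s_i:=\sum_{J\ni i}j_J\le n$ for all $i$. The same bound holds for $\E\prod_i(Y_{x_i}-1)$ with the further restriction that all $s_i\ge1$.
\end{lemma}

\begin{proof}
The product $\prod_i\binom{\xi(Q_{x_i})}n$ counts tuples of $n$-sets $T_i\subseteq\xi\cap Q_{x_i}$. Let $j_J$ be the number of points that lie in $T_i$ exactly for $i\in J$. By the Mecke formula, the tuples with given $(j_J)$ contribute
\[
\prod_J\frac{(\lambda'\rho_J)^{j_J}}{j_J!}\prod_i\frac{(n)_{s_i}}{\lambda'^{\,s_i}}
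\]
to $\E\prod_iY_{x_i}$. Now use $(n)_s\le n^s$ and $\lambda'\ge\lambda$. By inclusion--exclusion, centering removes exactly the terms in which some $T_i$ is disjoint from all the others.
\end{proof}

\begin{lemma}\label{lem:integer}
We have $\E\bar Y^3\le C^{n+d}(1+\nu^{-2})$. If $\beta\le1$, then $\E(\bar Y-1)^4\le C\beta^2$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:decomp} with $q=3$, and put $r:=j_{12}+j_{123}\le n$ and $r':=s_3\le n$. The total power of $\alpha$ is $r+r'$. Since $\rho_{123}\le(\rho_{12}\rho_{13})^{1/2}$,
\[
\prod_J\rho_J^{j_J}\le\rho_{12}^{r/2}\big(\rho_{13}^{r'/2}+\rho_{23}^{r'/2}\big).
\]
We also have $\int_{[0,1]^d}\rho(x,y)^{r/2}dy\le4^d(1+r)^{-d}$ and $\sum_{(j_J)}\prod_Jn^{j_J}/j_J!\le e^{4n}$. Therefore
\[
\E\bar Y^3\le2\cdot16^de^{4n}\max_{0\le r\le n}\big(\alpha^r(1+r)^{-d}\big)^2 .
\]
The function $\alpha^r(1+r)^{-d}$ is log-convex in $r$. It equals $1$ at $r=0$ and is at most $e^n/\nu$ at $r=n$. This gives the first bound.

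By Jensen's inequality, $\E(\bar Y-1)^4\le\E(Y_0-1)^4$. If $\beta\le1$, then $n\alpha^{|J|-1}\le\beta^{|J|/2}$. In the centered sum for $q=4$ we have $\sum_J|J|j_J\ge4$, and there are $11$ sets $J$. So that sum is at most $e^{11}\beta^2$.
\end{proof}

The threshold requires moments of order close to $2$. Here the bound $\E\bar Y^p\le M_p$ loses a power of $d^d$, which the next lemma recovers.

\begin{lemma}\label{lem:fractional}
Let $\beta\ge1$, $K:=2\log(e\beta)$ and $v:=(2eK/d)^d$. For $1<p\le3$,
\[
\E\bar Y^p\le C\big(1+v^{p-1}M_p\big).
\]
\end{lemma}

\begin{proof}
Call $x$ and $y$ \emph{far} if $\|x-y\|_1>K$. In that case $\rho(x,y)\le\beta^{-2}$. The set $B_x$ of points of $[0,1]^d$ that are not far from $x$ has volume at most $(2K)^d/d!\le v$.

\textbf{Step 1.} For pairwise far points $x,y,z$ and $1\le q\le2$ we claim that
\begin{equation}\label{eq:far}
\E[Y_xY_yY_z]\le e^4,\qquad \E[Y_xY_y^q]\le e^2M_q .
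\end{equation}
The first bound follows from Lemma \ref{lem:decomp}, since each of the four weights $n\alpha^{|J|-1}\rho_J$ is at most $1$.

For the second, let $Z\sim\cP(\lambda')$ and $\phi(z):=(z)_n/\lambda'^{\,n}$. By the Mecke formula, weighting by $Y_x$ adds $n$ independent uniform points of $Q_x$ to $\xi$. Hence $\E[Y_xY_y^q]=\E\phi(Z+Z')^q$, where $Z'$ is an independent binomial variable with parameters $n$ and $\rho(x,y)$. For fixed $j$,
\[
\E\phi(Z+j)^q=\lambda'^{\,-j}\,\E[\phi(Z)^q(Z)_j].
\]
As $\phi^{2-q}$ is non-decreasing, the law of $Z$ weighted by $\phi^q$ is stochastically smaller than the law weighted by $\phi^2$. The latter is a mixture of the laws of $Z+s$ with $s\le2n$, because $(z)_n^2=\sum_r\binom nr^2r!\,(z)_{2n-r}$. By Vandermonde's identity,
\[
\E[\phi(Z)^q(Z)_j]\le M_q\,\E(Z+2n)_j\le M_q(\lambda'+2n)^j .
\]
Averaging over $j=Z'$ gives $\E[Y_xY_y^q]\le M_q(1+2\alpha\rho(x,y))^n\le e^2M_q$.

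\textbf{Step 2.} Let $1<q\le2$ and $\Gamma\subseteq[0,1]^d$. Suppose that an expectation $\E'$ satisfies $\E'Y_y^q\le b$, $\E'Y_y\le e^4$ and $\E'[Y_yY_z]\le e^4$ for all $y\in\Gamma$ and all $z\in\Gamma$ far from $y$. By subadditivity and $s^{q-1}\le1+s$,
\[
\Big(\int_\Gamma Y_y\,dy\Big)^q\le\int_\Gamma Y_y\Big[\Big(\int_{\Gamma\cap B_y}Y_z\,dz\Big)^{q-1}+1+\int_{\Gamma\setminus B_y}Y_z\,dz\Big]dy .
\]
Applying the inequalities of H\"older and Minkowski to the first term, we obtain
\begin{equation}\label{eq:step2}
\E'\Big(\int_\Gamma Y_y\,dy\Big)^q\le v^{q-1}b+2e^4 .
\end{equation}
Taking $\E'=\E$ and $\Gamma=[0,1]^d$ proves the lemma for $p\le2$.

\textbf{Step 3.} For $p>2$ put $q:=p-1$. Then
\[
\bar Y^p\le2\int_{[0,1]^d}Y_x\Big[\Big(\int_{B_x}Y_y\,dy\Big)^q+\Big(\int_{[0,1]^d\setminus B_x}Y_y\,dy\Big)^q\Big]dx .
\]
For each $x$, the first product has expectation at most $v^qM_p$, again by H\"older and Minkowski. For the second we use \eqref{eq:step2} with $\E'[\,\cdot\,]=\E[Y_x\,\cdot\,]$, which \eqref{eq:far} permits. This gives the bound $e^2v^{q-1}M_q+2e^4$. Finally, Jensen's inequality under $Y_0\,d\PP$ yields $M_q\le M_p^{(q-1)/q}$, so $v^{q-1}M_q\le1+v^qM_p$.
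\end{proof}

It remains to bound $M_p$ in terms of $A$ and $I$.

\begin{lemma}\label{lem:AI}
The functions $A$ and $I$ are increasing and convex and vanish at $0$. They satisfy $A\le I\le2A$ and $A(2y)\le4A(y)$. For $u=u(n)$,
\begin{equation}\label{eq:Au}
\lambda u^2\le n\log(1+u)\le A(n)\le2nu\le2\beta .
\end{equation}
\end{lemma}

\begin{proof}
With $w=1+u(y)$, differentiation gives
\[
A'(y)=2\log w,\qquad I'(y)=\frac{4w\log w}{2w-1}.
\]
Both increase in $w\ge1$, and $A'\le I'\le2A'$. Since $u(y)$ is concave, so is $A'$. Thus $A'(2y)\le2A'(y)$, and $A(2y)\le4A(y)$ follows. The chain \eqref{eq:Au} follows from $u/(1+u)\le\log(1+u)\le u\le\alpha$.
\end{proof}

\begin{lemma}\label{lem:Mp}
Let $\beta\ge1$ and $p=2+2a$ with $-\frac12<a\le\frac12$. Then
\[
M_p\le8\beta^3\exp\big\{(1+a)A(n)+aI((1+a)n)\big\}.
\]
\end{lemma}

\begin{proof}
Thinning $\xi(Q_0)$ gives $Z\sim\cP(\lambda)$ with $\E[(Z)_n/\lambda^n\mid\xi]=Y_0$. Hence $M_p\le\E[((Z)_n/\lambda^n)^p]$. For $s>0$, an integer $z\ge n$ and $w=z+1$,
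\begin{align*}
\log(z)_n\le\int_{w-n}^w\log y\,dy&=n\log\frac ne+n\log\frac wn+(w-n)\log\frac w{w-n}\\
&\le n\log\frac ne+n\log\frac{1+s}s+(w-n)\log(1+s),
\end{align*}
because the last line is minimal at $s=n/(w-n)$. So $(z)_n\le(1+s)^{z+1}(n/(es))^n$ for all integers $z\ge0$. It follows that
\[
M_p\le(1+s)^pe^{p\Phi(p,s)},\qquad\Phi(q,s):=n\log\frac{\alpha}{es}+\lambda\frac{(1+s)^q-1}q .
\]

For $q\ge1$ let $s_q$ solve $s(1+s)^{q-1}=\alpha$, and put $x_q:=(1+s_q)^q$. Then $s_q\le\beta$, $s_2=u(n)$ and $2\Phi(2,s_2)=A(n)$. Since $\partial_s\Phi(q,s_q)=0$,
\[
\frac d{dq}\Phi(q,s_q)=\frac{\lambda H(x_q)}{q^2}=\frac{I\big(\lambda(x_q-\sqrt{x_q})\big)}{q^2}.
\]
We have $\lambda x_q(1-x_q^{-1/q})=n$, and $q(1-x^{-1/q})$ increases in $q$ for $x>1$. Therefore $\lambda(x_q-\sqrt{x_q})$ is at most $qn/2$ for $q\ge2$ and at least $qn/2$ for $q\le2$. In both cases, integrating from $2$ to $p$ gives
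\[
\Phi(p,s_p)\le\tfrac12A(n)+\big(\tfrac12-\tfrac1p\big)I(pn/2).\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

In this section $r$ and $m$ are always related by $r+m=n$.

\subsection{Proof of Lemma \ref{lem:moments}: Expectation and variance}

We measure configurations of real numbers modulo translation by fixing one of the numbers and using Lebesgue measure for the others. For $r\ge2$ numbers the range $y$ then has density $r(r-1)y^{r-2}$.

Given numbers with range $y\le1$, the set of $b\in\RR^m$ that can be added while keeping the range at most $1$ has measure $1+m(1-y)$. To see this, distinguish whether one of the new numbers is the minimum. Now take $r$ numbers and $q$ groups of $m$ numbers, and require each group together with the $r$ numbers to have range at most $1$. These configurations have measure
\begin{equation}\label{eq:crq}
c_{r,q}=r(r-1)\int_0^1\big(1+m(1-y)\big)^qy^{r-2}dy=\sum_{j=0}^q\frac{(q)_j\,r!}{(r-1+j)!}\,m^j .
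\end{equation}
The last expression is also correct for $r=1$. In particular $c_{r,1}=n$ and $c_{r,2}=r+2m+2m^2/(r+1)=c_r$.

\begin{proof}[Proof of Lemma \ref{lem:moments}]
By the Mecke formula $\sigma^2=\sum_{r\ge1}V_r$, where $V_r$ is the expected number of ordered pairs of $n$-point cliques with exactly $r$ common points. All integrals factorize over the coordinates. The translates inside $[0,\ell]$ of a configuration with range $y$ have measure $\ell-y$. For $\mu$, each coordinate thus contributes $\int_0^1(\ell-y)n(n-1)y^{n-2}dy=n\ell-k$. For $V_r$ the prefactor is $\lambda^{n+m}/(r!\,m!^2)$, and each coordinate contributes between $(\ell-2)c_r$ and $\ell c_r$.
\end{proof}

The formula for $\mu$ implies
\begin{equation}\label{eq:mu}
(1-\delta)^dN\nu\le\mu\le N\nu,\qquad e^{-1}\mu^{1/n}\lambda_0\le\lambda\le(4/3)^{d/n}\mu^{1/n}\lambda_0 .
\end{equation}
We also need
\begin{equation}\label{eq:cr}
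\frac nr\le\frac{c_r}n\le1+\frac{2m}{r+1}\le n^{m/k}.
\end{equation}
The first two inequalities follow by expanding. The third holds because $\log\frac{n+1+m}{n+1-m}$ is convex in $m\in[0,k]$, with values $0$ and $\log n$ at the endpoints. By Lemma \ref{lem:moments} and \eqref{eq:cr},
\begin{equation}\label{eq:Vr}
V_r\ge(2r)^{-d}N\nu^2\frac{(n)_r^2}{r!\,\lambda^r},\qquad\text{in particular}\quad V_1\ge2^{-d}N\nu^2\beta .
\end{equation}

\begin{lemma}\label{lem:varlow}
If $\beta\ge1$, then $\sigma^2\ge C^{-d}N\nu^2\max\big\{1,\ \beta^{-2}(1+A(n))^{-d}e^{A(n)}\big\}$.
\end{lemma}

\begin{proof}
The first entry of the maximum comes from $V_1$. Let $u=u(n)$ and $r_*:=\lambda u^2$. If $r_*<1$, then $\lambda u=n-r_*>1$. So $u<1$ and $A(n)\le2nu=2r_*(1+u)<4$, and $V_1$ suffices again.

Otherwise take $r=\lfloor r_*\rfloor$, which is at most $\min\{A(n),\beta\}$. Define
\[
f(x):=2\int_{n-x}^n\log y\,dy-x\log(\lambda x/e).
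\]
By Stirling's bound, $(n)_r^2/(r!\lambda^r)\ge e^{f(r)-1}/\sqrt r$. Since $\lambda r_*=(n-r_*)^2$, we have $f(r_*)=A(n)$. On $[1,r_*]$ we have $f'(x)=\log\frac{(n-x)^2}{\lambda x}\le\log\beta$. Hence $f(r)\ge A(n)-\log\beta$, and \eqref{eq:Vr} completes the proof.
\end{proof}

\subsection{Bounds for overlapping cliques}

Let $T$ be uniformly distributed on the $n$-tuples in $W^n$ that form a clique, independently of $\eta$. For $1\le m\le k$, let $R_m$ count the cliques made of $r$ points of $T$ and $m$ points of $\eta$. Put $R:=\sum_mR_m$. By the Mecke formula, $F_k+1+R$ has the size-biased law of $F_k$, so Lemma \ref{lem:stein} applies. Moreover,
\begin{equation}\label{eq:ER}
\E R_m=V_r/\mu,\qquad\sigma^2=\mu(1+\E R).
\end{equation}
The clique $T$ lies in a unit cube inside $W$, and each point of $\eta$ in this cube contributes $n$ to $R_1$. Therefore
\begin{equation}\label{eq:Rlow}
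\E R\ge n\lambda,\qquad\PP(R\ge n)\ge1-e^{-\lambda}.
\end{equation}

\begin{lemma}\label{lem:overlap}
There is an absolute constant $C_0$ such that, with $\gamma:=C_0^{1+d/n}\mu^{1/n}$ and $\Sigma:=\sum_{m\ge1}(\gamma\delta^{d/n})^m$,
\[
\E R\le e^{\gamma n\lambda_0}-1+\Sigma,\qquad\PP(R>0)\le e^{\gamma\lambda_0}-1+\Sigma .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: $m>n/2$.} We have $\binom nm\le4^m$ and $m!\ge(n/(2e))^m$. By Lemma \ref{lem:moments} and \eqref{eq:cr},
\[
\E R_m\le(4/3)^d\binom nm\frac{\lambda^m}{m!}n^{md/k}\le\big(8e\,2^{d/n}\lambda n^{d/k-1}\big)^m .
\]
Now $\lambda_0n^{d/k-1}=(\delta n^{1/k})^{d/n}\le(2\delta)^{d/n}$. By \eqref{eq:mu}, these terms therefore sum to at most $\Sigma$.

\textbf{Step 2: the expectation.} The $d$ coordinate projections of $T$ are independent. Modulo translation, each has density at most $\ell/(\ell-1)\le4/3$ with respect to the normalized measure $\PP_0$ on configurations of $n$ reals with range at most $1$.

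Fix the indices of a subset $U\subset T$ with $r$ points, and consider one coordinate. For $0\le i\le m$, let $w_i$ be the expected measure of the set of $b\in\RR^m$ with two properties: $U\cup b$ has range at most $1$, and each of $i$ prescribed points of $T\setminus U$ has distance greater than $1$ from some point of $b$.

For $i=0$ this measure is always at least $1$ and has $\PP_0$-mean $c_r/n$. So $w_0\le1+4m/(r+1)$ by \eqref{eq:cr}. For $m\le n/2$ we get
\[
\E R_m\le\binom nm\frac{\lambda^m}{m!}w_0^d\le\frac{(n\lambda e^{8d/n})^m}{m!}.
\]
With \eqref{eq:mu} and Step 1, this proves the first assertion.

\textbf{Step 3: $w_i$ for $i\ge1$.} Each prescribed point lies above $\min b+1$ or below $\max b-1$. Since $T$ and $b$ have range at most $1$, only one of the two alternatives can occur in a configuration. By symmetry we consider the first and double the result.

Translate so that $\min b=0$, with $m$ choices for the minimal point, and write $\max(T\setminus U)=1+s$. The constraints are then $0<s\le1$, $b\in[0,1]^m$, $U\subset[s,1]$ and $T\setminus U\subset[s,1+s]$, with the prescribed points in $(1,1+s]$. The $\PP_0$-mean is thus
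\[
\frac{2m}n\int_0^1(1-s)^r\big(is^{i-1}+(m-i)s^i\big)ds=\frac{2m(n+1)}n\cdot\frac{i!\,r!}{(r+i+1)!}.
\]
Hence $w_i\le4m\,i!/(r+1)^{i+1}$. For $x=(r+1)/2$ it follows that
\begin{equation}\label{eq:gf}
\sum_{i=0}^mw_i\frac{x^i}{i!}\le1+\frac{8m}{r+1}.
\end{equation}

\textbf{Step 4: the probability.} Under $\PP_0$ the range has mean $1-1/n$. So the expected number of $y\in\eta$ for which $T\cup\{y\}$ is a clique is at most $\lambda e^{2d/n}$.

Suppose that there is no such point but $R>0$. Choose a clique $U\cup B$ counted by $R$, with $U\subset T$, $B\subset\eta$ and $m=|B|$ minimal. Every point of $T\setminus U$ then has distance greater than $1$ from some point of $B$. Otherwise we could add it to $U\cup B$. For $m=1$ this would make $T\cup B$ a clique, and for $m\ge2$ removing a point of $B$ would contradict minimality.

Assign to each point of $T\setminus U$ a coordinate in which such a distance exceeds $1$. For $m\le n/2$, the expected number of these pairs $(U,B)$ is at most
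\[
\binom nm\frac{\lambda^m}{m!}\sum_{i_1+\dots+i_d=m}m!\prod_{j=1}^d\frac{w_{i_j}}{i_j!}
\le\binom nm\frac{\lambda^m}{x^m}\Big(1+\frac{8m}{r+1}\Big)^d\le\frac{(4\lambda e^{16d/n})^m}{m!},
\]
by \eqref{eq:gf} and $x\ge n/4$. For $m>n/2$ we use Step 1. Altogether $\PP(R>0)\le\exp(5\lambda e^{16d/n})-1+\Sigma$, and \eqref{eq:mu} finishes the proof.
\end{proof}

We will combine this lemma with the following fact. For $j\in\{0,1\}$ and every fixed $M\ge1$,
\begin{equation}\label{eq:absorb}
n^j\lambda_0\to0\quad\Longrightarrow\quad M^{1+d/n}\big(n^j\lambda_0+\delta^{d/n}\big)\to0 .
\end{equation}
Indeed, if $d\ge2n$, then $n^j\lambda_0\le\delta^{d/n}$, and the expression is at most $2M(M\delta)^{d/n}$. If $d\le2n$, then $M^{1+d/n}\le M^3$ and $\delta^{d/n}\le\max\{\delta,\lambda_0\}$.

\subsection{Bounds for local simplex counts}

For $z\in\mathbb Z^d\cap W$, let $X_z$ count the $n$-point cliques in $\eta$ whose coordinatewise minimum lies in $z+[0,1)^d$. There are at most $2^dN$ indices, and $F_k=\sum_zX_z$. The family is $1$-dependent, as $X_z$ depends only on the points in $z+[0,2)^d$. Put
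\[
\cL_p:=N\sigma^{-p}\max_z\E|X_z-\E X_z|^p .
\]
Lemma \ref{lem:dep} gives
\begin{equation}\label{eq:lyap}
d_K(\tF,\cN)\le C^d\cL_p\quad(2<p\le3),\qquad\E|\tF|^p\le C^d\cL_p\quad(1<p\le2).
\end{equation}
We compare $X_z$ with $\bar Y$ by enlarging the cubes slightly. Such enlargements are common for scan statistics, see for instance \cite[Lemma 3.2]{Nagy}. With the factor $1+1/n$ the loss is only $C^d$, uniformly in $n$.

\begin{lemma}\label{lem:dom}
Let $h:=1+1/n$ and $\lambda':=h^d\lambda$. For $p\ge1$,
\[
\E X_z^p\le(4^d\nu)^p\,\E\bar Y^p,\qquad\E(X_z-\E X_z)^4\le(4^d\nu)^4\,\E(\bar Y-1)^4 .
\]
\end{lemma}

\begin{proof}
A clique with coordinatewise minimum $y$ lies in $x+[0,h]^d$ for all $x\in y-[0,1/n]^d$. Hence the indicator that an $n$-set is counted by $X_z$ is at most $n^d$ times the volume of those $x\in z+[-1/n,1]^d$ for which $x+[0,h]^d$ contains the set. Sum this bound over all $n$-subsets of the Poisson process on $\RR^d$. After translating and scaling by $1/h$, the sum becomes $h^{(n+1)d}\nu\bar Y$. As $h^{n+1}\le4$, the first bound follows.

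As in Lemma \ref{lem:decomp}, the fourth central moment of a Poisson $U$-statistic is a sum of integrals of products of four kernels, over the patterns in which each kernel shares a variable with another. It is therefore monotone in a non-negative kernel, which gives the second bound.
\end{proof}

\begin{lemma}\label{lem:crude}
If $\beta\le1$, then $d_K(\tF,\cN)\le C^dN^{-1/2}$. In all cases,
\[
d_K(\tF,\cN)\le C^{n+d}\min\{N,\mu\}^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\beta\le1$. Lemmas \ref{lem:integer} and \ref{lem:dom} give $\E|X_z-\E X_z|^3\le C^d\nu^3\beta^{3/2}$. By \eqref{eq:Vr} we get $\cL_3\le C^dN^{-1/2}$.

Let $\beta\ge1$. The same lemmas give $\E X_z^3\le C^{n+d}(\nu+\nu^3)$, while $\sigma^2\ge V_n+V_1\ge2^{-d}N(\nu+\nu^2)$. Thus $\cL_3\le C^{n+d}N^{-1/2}(1+\nu^{-1/2})$. Now use $\mu\le N\nu$ and \eqref{eq:lyap}.
\end{proof}

\subsection{Proof of Theorems \ref{thm:threshold}, \ref{thm:gauss} and \ref{thm:poisson}: Gaussian and Poisson limits}

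\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Write $A=A(n)$, $S:=A+L$ and $G:=A-D$. In (a), Lemma \ref{lem:crude} handles the terms of the sequence with $\beta\le1$. In (b), Lemma \ref{lem:AI} gives $2\beta\ge A\ge L/2\to\infty$. So we may assume $\beta\ge1$.

By \eqref{eq:standing} we have $S/d\to\infty$. Since $\beta=\lambda u^2(1+u)^2$, \eqref{eq:Au} gives
\[
\log\beta\le\log S+2S/n .
\]
This is $o(S)$ because $n\to\infty$. It is also at most $6S/d$, because $n\ge d/2$ and $\log d\le S/d$. Consequently, with $v$ from Lemma \ref{lem:fractional},
\[
\log v=-D+o(S),\qquad d\log(1+A)\le D+o(S).
\]
Fix $a\in(-\frac12,\frac12]$, and put $p=2+2a$ and $I_a:=I((1+a)n)$. Lemmas \ref{lem:fractional}, \ref{lem:Mp} and \ref{lem:dom} give
\[
\E|X_z-\E X_z|^p\le C^d\nu^p\big(1+\exp\{(1+a)G+a(I_a-D)+o(S)\}\big).
\]
Lemma \ref{lem:varlow} gives $\sigma^2\ge C^{-d}N\nu^2\max\{1,e^{G-o(S)}\}$. Using $\log N=L-D$, we obtain
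\begin{equation}\label{eq:master}
\begin{split}
\cL_p\le{}&C^dN^{-a}\min\big\{1,e^{-(1+a)G+o(S)}\big\}\\
&+\exp\big\{a(I_a-L)+(1+a)\min\{G,0\}+o(S)\big\}.
\end{split}
\end{equation}
We now choose $a$, using Lemma \ref{lem:AI} repeatedly. In (a) we have $A\le L$, so $o(S)=o(L)$.

\textbf{Case 1:} $n\le(1-\varepsilon/2)\kappa_1$. Take $a=\varepsilon/4$. By convexity $I_a\le(1-\varepsilon/4)L$. The last exponent in \eqref{eq:master} is then at most $-\varepsilon^2L/16+o(L)$.

\textbf{Case 2:} $(1-\varepsilon/2)\kappa_1<n\le(1-\varepsilon)\kappa$. Then $\kappa=\kappa_2$, so $A\le(1-\varepsilon)D$ and $G\le-\varepsilon A$. Also $A\ge A(\kappa_1)/4\ge L/8$. Take $a=\varepsilon/16$. Since $I_a\le2A(2n)\le8A$, the last exponent is at most $-\varepsilon L/16+o(L)$.

In both cases the first term of \eqref{eq:master} is at most $(C\delta^a)^d$. As $e^{-L}\le\delta^d$, part (a) follows from \eqref{eq:lyap}.

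\textbf{Case 3:} $n\ge(1+\varepsilon)\kappa$. Then $A\ge L/2$, so $o(S)=o(A)$ and $d=o(A)$. Also $A\ge(1+\varepsilon)D$, so $G\ge\varepsilon A/2$. Take $a=-\varepsilon/16$. The first term of \eqref{eq:master} is at most
\[
\exp\{\varepsilon L/16-\varepsilon A/4+o(A)\}\le\exp\{-\varepsilon A/8+o(A)\}.
\]
We have $(1+a)n\ge(1+\varepsilon/2)\kappa_1$, hence $I_a\ge(1+\varepsilon/2)L$. Moreover $I_a\ge A(n/2)\ge A/4$. Therefore $I_a-L\ge\varepsilon I_a/3\ge\varepsilon A/12$, and the second term is also exponentially small in $A$. By \eqref{eq:lyap}, $\E|\tF|^p\to0$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
(a) Since $\sigma^2\ge\mu$, we have $\tF\ge-\sqrt\mu$. So $\mu\to\infty$ is necessary.

Conversely, let $\mu\to\infty$. Passing to subsequences, we may assume that $\mu^{1/(n+d)}$ is bounded or tends to infinity. In the first case $\gamma\le M^{1+d/n}$ for a fixed $M$, and Lemma \ref{lem:overlap} with \eqref{eq:absorb} gives $\E R\to0$. Then $\sigma^2/\mu\to1$ and $d_{TV}(F_k,\cP(\mu))\to0$, which implies $\tF\toD\cN$. In the second case, \eqref{eq:absorb} shows that $N^{1/(n+d)}\to\infty$ as well, and Lemma \ref{lem:crude} applies.

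(b) It is enough to choose intensities along a subsequence with $n\lambda_0\to c\in(0,\infty]$. Along it, \eqref{eq:standing} forces $n\to\infty$ and eventually $d\le2n$.

If $c=\infty$, choose $t$ such that $\mu=\sqrt{n\lambda_0}$. By \eqref{eq:mu}, \eqref{eq:ER} and \eqref{eq:Rlow}, $\sigma^2/\mu^2\ge n\lambda/\mu\to\infty$. Hence $\E|\tF|\le2\mu/\sigma\to0$.

If $c<\infty$, choose $t$ such that $\mu=\sqrt n$. By \eqref{eq:mu}, $n\lambda$ stays between two positive constants. By Lemma \ref{lem:overlap} and \eqref{eq:absorb} with $j=0$, we have $\sigma^2=O(\mu)$. Size-biasing and \eqref{eq:Rlow} give, for some $c'>0$,
\[
\E[F_k^2\1\{F_k>n\}]\ge\mu n(1-e^{-\lambda})\ge c'\sigma^2 .
\]
On $\{F_k>n\}$ we eventually have $\tF\ge F_k/(2\sigma)\ge n/(2\sigma)$, and $n/\sigma\to\infty$. So $\tF^2$ is not uniformly integrable. Since $\E\tF^2=1=\E\cN^2$, this excludes $\tF\toD\cN$.
\end{proof}

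\begin{proof}[Proof of Theorem \ref{thm:poisson}]
If $\lambda\to0$, then $\lambda_0\to0$ by \eqref{eq:mu}. If $\lambda_0\to0$, then $\PP(R>0)\to0$ by Lemma \ref{lem:overlap} and \eqref{eq:absorb}, and Lemma \ref{lem:stein} yields $F_k\toD\cP(\theta)$.

Finally, let $F_k\toD\cP(\theta)$. As the means converge, $F_k$ is uniformly integrable. Suppose that $\lambda\ge c>0$ along a subsequence. Then $n\to\infty$ along it, by \eqref{eq:mu} and \eqref{eq:standing}. But \eqref{eq:Rlow} gives $\E[F_k\1\{F_k>n\}]\ge\mu(1-e^{-c})$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $k\le d$, then $n\lambda_0\le n^{2/n}(n\delta)^{k/n}\to0$. If $k\le2d$, then $\lambda_0\le n^{1/n}(n\delta)^{k/(2n)}\to0$. For sharpness take $\delta=1/(d\log d)$ and $k=\lfloor cd\rfloor$, so that $\lambda_0=d^{1-2/c+o(1)}$. Then $n\lambda_0\to\infty$ for $c>1$, and $\lambda_0\to\infty$ for $c>2$. Apply Theorems \ref{thm:gauss} and \ref{thm:poisson}.
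\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}: Rates for fixed $k$}

Here no factor $C^d$ may be lost, so we need an exact inequality for the volumes \eqref{eq:crq}.

\begin{lemma}\label{lem:c4}
For $1\le r\le n$ we have $c_{r,4}\le n^{1+3m/k}$.
\end{lemma}

\begin{proof}
By \eqref{eq:crq},
\[
c_{r,4}=r+4m+\frac{12m^2}{r+1}+\frac{24m^3}{(r+1)(r+2)}+\frac{24m^4}{(r+1)(r+2)(r+3)} .
\]
The claim holds with equality for $m\in\{0,k\}$, so let $n\ge3$. For $m=1$ we get $c_{r,4}\le n+6+12/n\le n(1+2/n)^3$, and \eqref{eq:cr} applies.

Let $m\ge2$. Comparing the coefficients of the powers of $m$ shows that
\[
c_{r,4}\le(r+m)\Big(1+\frac{3m}{r+2}\Big)^3=ne^{3f(m)},\qquad f(m):=\log\frac{n+2+2m}{n+2-m}.
\]
Since $f'$ is convex, so is $f(m)/m=\int_0^1f'(ms)\,ds$. It therefore suffices to check $f(m)/m\le(\log n)/k$ at $m=k$, where equality holds, and at $m=2$. The latter says that $\psi(n):=2\log n-(n-1)\log(1+6/n)\ge0$. We have $\psi(3)=0$ and
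\[
\psi'(n)=\frac1n+\frac7{n+6}-\log\Big(1+\frac6n\Big).
\]
Simpson's rule overestimates $\int_n^{n+6}dy/y$, so $\log(1+\frac6n)\le\frac1n+\frac4{n+3}+\frac1{n+6}$. Thus $\psi'(n)\ge0$ for $n\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Put $\tau:=\lambda^kn^d$. By \eqref{eq:mu} and Lemma \ref{lem:moments},
\begin{equation}\label{eq:tau}
(1-\delta)^dt\tau\le n!\,\mu\le t\tau,\qquad\sigma^2\ge V_n+V_1\ge C_k^{-1}(1-2\delta)^dt(\tau+\tau^2).
\end{equation}
For an $r$-point set $U\subset W$ define
\[
g(U):=\lambda^m\int_{W^m}\1\{U\cup b\text{ is a clique}\}\,db .
\]
For an $n$-point clique $T$, let $\Delta(T)$ be the maximum of $g(U)$ over non-empty $U\subseteq T$.

Split the domain in \eqref{eq:J} according to which of the four cliques has the largest value of $\Delta$, and call that clique $T$. Order the other three so that each meets the union of $T$ and its predecessors. Then integrate out their new variables in reverse order. Each of these integrals either vanishes or is at most some value $g(U)\le\Delta(T)$. Hence
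\[
\mathcal J\le4\lambda^n\int_{W^n}\1\{T\text{ is a clique}\}\Delta(T)^3\,dT\le4\sum_{r=1}^n\binom nr\lambda^r\int_{W^r}g(U)^4\,dU .
\]
By Lemma \ref{lem:c4},
\[
\lambda^r\int_{W^r}g(U)^4\,dU\le\lambda^{r+4m}(\ell c_{r,4})^d\le t\tau^{1+3m/k}\le t(\tau+\tau^4).
\]
Now \eqref{eq:RS} and \eqref{eq:tau} give $d_W(\tF,\cN)\le C_k(1-2\delta)^{-d}\big((t\tau)^{-1/2}+t^{-1/2}\big)$. This proves the first bound.

The second bound is trivial for $\mu>t$. For $\mu\le t$, Lemmas \ref{lem:moments} and \ref{lem:stein}, together with \eqref{eq:cr}, \eqref{eq:ER} and \eqref{eq:tau}, give
\[
d_{TV}(F_k,\cP(\mu))\le\E R\le C_k(1-\delta)^{-d}\sum_{m=1}^k\tau^{m/k}\le C_k(1-\delta)^{-2d}(\mu/t)^{1/k}.
\]
Since $(1-\delta)^2\ge1-2\delta$, the proof is complete.
\end{proof}

\end{document}
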